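# Bounding the Radius of Local Prior Sensitivity in Variational Stick-Breaking Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local sensitivity analysis predicts how a variational Bayes (VB) fit responds to a change of prior without refitting. For stick-breaking priors, Giordano, Liu, Jordan and Broderick prove that the VB optimum is Fréchet differentiable on some sup-norm ball of log-prior perturbations, and they look for worst cases in the unit ball. We determine how large the first ball can be, for their logit-normal stick factors with exactly computed expectations. If the concentration parameter is at least one, then for every data set and truncation level, no choice of local optimum is continuous on the ball of radius $0.84$. Moreover, every continuous approximation of a stick's factor has worst-case error on the unit ball bounded below by an absolute constant. For large clusters the bound on the radius decreases to the sharp value $2/\mathbb E|Z^4-6Z^2+3|=0.714\ldots$, where $Z$ is standard normal. For a correctly specified Gaussian location mixture with distinct stick proportions, truncated at the true number of components, we find the exact large-sample radius as a function of the missing information. With two components and fixed labels, in the limit of heavy overlap, no continuous approximation of the fitted logit weight has smaller worst-case error than predicting no change.

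## 1 Introduction

An analyst who clusters data with a Dirichlet process mixture has adopted a beta distribution for the stick-breaking proportions, usually for convenience. It is natural to ask whether the conclusions would survive a different choice. There are infinitely many alternatives, so refitting under each is impossible.

Giordano, Liu, Jordan and Broderick (2023), henceforth GLJB, address this problem for variational Bayes (VB). They multiply the stick density by $e^{\phi}$ and linearize the VB optimum in $\phi$. Their Theorem 2 states that a nondegenerate optimum is continuously Fréchet differentiable on a ball $\|\phi\|_\infty<\delta$. This supports using a single derivative to summarize a whole ball of priors and to find its most influential member. The theorem does not specify $\delta$. The worst-case perturbations in their experiments have norm one.

One would like to extend the theorem to the unit ball, at least for favorable data. Failing that, one might hope that a higher-order expansion or another emulator is accurate there. The exact posterior presents no obstacle. In a truncated model, the posterior mean of a bounded quantity $g$ is $\mathbb E_0[g\,e^{\sum_k\phi(\nu_k)}]/\mathbb E_0[e^{\sum_k\phi(\nu_k)}]$, where $\mathbb E_0$ is the unperturbed posterior expectation, and this ratio is smooth on all of $L_\infty$.

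We show that neither improvement is possible for GLJB's logit-normal approximation, with expectations computed exactly.

1. When the concentration parameter satisfies $\alpha\ge1$, the radius is at most $0.84$ for *every* data set. No continuous approximation can be made uniformly accurate on the unit ball.
2. For large clusters this bound tends to $\delta_*=0.714\ldots$, which cannot be lowered.
3. In a correctly specified Gaussian location mixture with distinct stick proportions and no surplus components, the radius converges to an explicit function of the missing information. The missing information can be estimated from the Hessian that GLJB already use.
4. For two heavily overlapping components with fixed labels, predicting no change in the fitted logit weight is asymptotically minimax among continuous approximations.

These are worst-case statements over a ball. They are compatible with the good accuracy that GLJB observe along many individual directions.

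Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 proves the bound for arbitrary data. Section 5 gives the exact large-sample radius, and Section 6 measures the error beyond it. The appendices contain the remaining proofs.

## 2 Related Work

Gustafson (1996) studied multiplicative perturbations of exact posteriors. Giordano, Broderick and Jordan (2018) differentiated VB optima, and GLJB established Fréchet differentiability in the sup norm. GLJB also prove that the VB objective is discontinuous in certain weaker norms. That construction uses log-prior perturbations whose sup norm diverges, so it says nothing about the radius studied here.

Sheng, Wu, González-Sanz and Nutz (2025) prove Lipschitz stability and differentiability of free-form mean-field optima within the class of strongly log-concave targets. For Gaussian approximations, Xu and Campbell (2022) and Katsevich and Rigollet (2024) obtain large-sample local convexity and local uniqueness under smoothness conditions. A sup-norm ball preserves neither log-concavity nor derivative bounds.

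Instability of VB is known for particular targets. Examples include topic models (Ghorbani, Javadi and Montanari, 2019) and bimodal targets as the order of a Rényi divergence varies (arXiv:2612.45843). We know of no earlier upper bound on the radius that holds for all data, and of no earlier exact value.

Three older ideas inform our arguments. The polynomials below measure the curvature of the Gaussian family in the spirit of Efron (1975), with an $L_1$ norm replacing his $L_2$ norm. Topological lower bounds for continuous approximation schemes appear in DeVore, Howard and Micchelli (1989). Missing information governs the EM algorithm (Dempster, Laird and Rubin, 1977) and the underestimation of variance by VB (Wang and Titterington, 2005).

## 3 The Model and Variational Approximation

### 3.1 Stick-breaking and its perturbations

Fix a truncation level $K\ge2$. Observations $x_1,\dots,x_N$ have latent assignments $z_n\in\{1,\dots,K\}$, drawn with probabilities $\pi_k=\nu_k\prod_{j<k}(1-\nu_j)$, where $\nu_K=1$. Given its assignment, $x_n$ has density $\mathcal P(x_n\mid\beta_{z_n})$. The component parameters $\beta$ are independent of the sticks. The sticks $\nu_1,\dots,\nu_{K-1}$ are independent with density
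$$
\mathcal P(\nu\mid\phi)\propto(1-\nu)^{\alpha-1}e^{\phi(\nu)} .
$$
Write $\mathcal B(\delta)=\{\phi:\|\phi\|_\infty<\delta\}$. We work with the logits $y_k=\log(\nu_k/(1-\nu_k))$ and regard $\phi$ as a function of $y$, which does not change its norm.

### 3.2 Variational approximation

Let $\mathrm{KL}(\eta,\phi)$ be the reverse Kullback–Leibler divergence from the approximation $\mathcal Q$ with parameter $\eta$ to the perturbed posterior.

**Assumption 1.** The parameter $\eta$ ranges over an open Euclidean set, on which $\mathrm{KL}(\cdot,0)$ is twice continuously differentiable. Under $\mathcal Q$, each $y_k$ is $\mathcal N(\mu_k,v_k)$ and independent of all other variables. The pairs $(\mu_k,v_k)\in\mathbb R\times(0,\infty)$ are free coordinates of $\eta$. Expectations are computed exactly.

These are the stick factors of GLJB, whose implementation evaluates the expectations by quadrature. Put $\sigma_k=\sqrt{v_k}$, $\psi(y)=\log(1+e^y)$, and
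$$
a_k=1+\sum_n\mathcal Q(z_n=k),\qquad b_k=\alpha+\sum_n\mathcal Q(z_n>k).
$$
With all other coordinates fixed, and dropping the index $k$, the objective equals a constant plus
$$
G(\mu,v)=-\tfrac12\log v+\mathbb E[(a+b)\psi(Y)-aY]-\mathbb E\phi(Y),\qquad Y\sim\mathcal N(\mu,v). \tag{1}
$$
Section 4 uses the model only through (1) and the boundedness of $a+b$. It therefore also covers each individual's sticks in GLJB's admixture model.

**Definition 1.** A *branch* on $\mathcal B(\delta)$ is a continuous map $\phi\mapsto\eta(\phi)$ such that each $\eta(\phi)$ is a local minimizer of $\mathrm{KL}(\cdot,\phi)$. The *radius* $R(\hat\eta)$ of a local minimizer $\hat\eta$ of $\mathrm{KL}(\cdot,0)$ is the supremum of the $\delta$ for which a branch with $\eta(0)=\hat\eta$ exists, or zero if there is none. A *surrogate* for a stick is any continuous map $(\tilde\mu,\tilde v):\mathcal B(\delta)\to\mathbb R\times(0,\infty)$.

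GLJB's theorem implies $R(\hat\eta)>0$ when the Hessian is nonsingular. A surrogate may depend arbitrarily on the data. Taylor expansions of $(\mu_k,\log v_k)$ of any order are examples.

**Notation.** Let $Z$ be standard normal with density $\mathcal N(z)$. The first four Hermite polynomials are
$$
H_1=z,\quad H_2=z^2-1,\quad H_3=z^3-3z,\quad H_4=z^4-6z^2+3 .
$$
Two constants, evaluated in Appendix A, recur throughout:
$$
\delta_*=\frac2{\mathbb E|H_4(Z)|}=0.7141\ldots,\qquad \kappa=\mathbb E|H_2(Z)|=0.9678\ldots .
$$

## 4 A Bound on the Radius for Every Data Set

**Theorem 1.** *For $m\ge1$ and $\delta>\delta_*+0.12/m$, there is a constant $c(\delta,m)>0$ with the following property. Take any model and data set satisfying Assumption 1, any stick $k<K$, and any surrogate on $\mathcal B(\delta)$. There is a $C^\infty$ perturbation $\phi\in\mathcal B(\delta)$ such that every local minimizer of $\mathrm{KL}(\cdot,\phi)$ with $\min(a_k,b_k)\ge m$ satisfies*
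$$
d_{\mathrm{TV}}\big(\mathcal N(\mu_k,v_k),\ \mathcal N(\tilde\mu(\phi),\tilde v(\phi))\big)\ge c(\delta,m).
$$
*The surrogate need only be defined and continuous on the $C^\infty$ members of the ball.*

When $\alpha\ge1$, the condition $\min(a_k,b_k)\ge1$ always holds. This includes the base values $\alpha=2,6,3$ of GLJB's three experiments.

**Perturbations that destabilize a fit.** The derivatives of (1) depend on $\phi$ through the coefficients
$$
e_j=\mathbb E[\phi(\mu+\sigma Z)H_j(Z)].
$$
A large $e_4$ makes the objective concave in $v$. The next lemma shows that the likelihood can do little to compensate.

**Lemma 1.** *Under Assumption 1, consider a local minimizer for a bounded $\phi$, with $\min(a,b)\ge m\ge1$. Then $t:=1+e_2$ is positive. If $m'\ge t$ and $m'+|e_1|\sqrt{m'/t}\le m$, then*
$$
e_4\le 2+\frac{t^2}{m'-t/4}. \tag{2}
$$
*For fixed $N$ and $\alpha$, the pairs $(\mu,v)$ of all such minimizers with $\|\phi\|_\infty\le1$ lie in a compact subset of $\mathbb R\times(0,\infty)$.*

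*Proof.* See Appendix B.1. ∎

A perturbation with large $e_4$ at the original fit is not enough, because the fit and the assignments move when the prior changes. We use a fixed point to align the perturbation with the fit predicted for that same perturbation.

*Proof of Theorem 1.* Let $\mathcal F$ be the set of triples $(e_1,e_2,e_4)$ for which, with $t=1+e_2$, some $m'$ satisfies
$$
0<t<m',\qquad m'+|e_1|\sqrt{m'/t}<m,\qquad e_4>2+\frac{t^2}{m'-t/4}.
$$
This set is open. By Lemma 1, it contains the triple of no local minimizer with $\min(a,b)\ge m$.

Choose $\delta'$ with $\delta_*+0.12/m<\delta'<\min(\delta,1)$, and let $h_0=\delta'\operatorname{sign}H_4$. By Appendix A, the coefficients $\mathbb E[h_0(Z)H_j(Z)]$ satisfy
$$
e_1=0,\qquad 0<t<0.533,\qquad e_4=2\delta'/\delta_*>2+0.336/m .
$$
Since $t^2/(m-t/4)<0.33/m$, taking $m'$ just below $m$ shows that this triple lies in $\mathcal F$. Smoothing $h_0$ gives a $C^\infty$ function $h$, constant outside a compact set and with $|h|\le\delta'$, whose triple also lies in $\mathcal F$. Define
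$$
\phi_{\mu,v}(y)=h\big((y-\mu)/\sqrt v\big).
$$
The map $(\mu,v)\mapsto\phi_{\mu,v}$ is continuous in the sup norm.

The triple of $\phi_{\mu^\circ,v^\circ}$, evaluated at $(\mu,v)$, is a continuous function of $((\mu-\mu^\circ)/\sigma^\circ,\ \sigma/\sigma^\circ)$. Hence there is a $c\in(0,\frac12]$, depending only on $h$ and $m$, such that this triple lies in $\mathcal F$ whenever
$$
d_{\mathrm{TV}}\big(\mathcal N(\mu,v),\mathcal N(\mu^\circ,v^\circ)\big)<c .
$$

Choose a compact rectangle $D\subset\mathbb R\times(0,\infty)$ so large that every normal law with parameters outside $D$ is at distance at least $\frac12$ from every normal law in the compact set of Lemma 1. Let $\Pi$ be the projection onto $D$. By Brouwer's theorem, the map
$$
(\mu,v)\mapsto\Pi\big(\tilde\mu(\phi_{\mu,v}),\tilde v(\phi_{\mu,v})\big)
$$
has a fixed point $(\mu^\circ,v^\circ)\in D$. Take $\phi=\phi_{\mu^\circ,v^\circ}$.

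If the surrogate's value at $\phi$ lies outside $D$, its error is at least $\frac12$. Otherwise its value is $(\mu^\circ,v^\circ)$. A local minimizer within distance $c$ of this value would have its triple in $\mathcal F$, which is impossible when $\min(a,b)\ge m$. ∎

**Corollary 1.** *Let Assumption 1 hold.*

*(a) If a branch exists on $\mathcal B(\delta)$ and some stick has $\min(a_k,b_k)\ge m\ge1$ throughout it, then $\delta\le\delta_*+0.12/m$.*

*(b) If $\alpha\ge1$, no branch exists on $\mathcal B(0.84)$. In particular, the global optimum has no continuous selection there.*

*(c) If $\alpha\ge1$ and $\hat\eta$ is a local minimizer at $\phi=0$, there is a smooth $\phi\in\mathcal B(0.84)$ along which $\hat\eta$ cannot be continued: no continuous path of local minimizers of $\mathrm{KL}(\cdot,t\phi)$, $0\le t\le1$, with nonsingular Hessians starts at $\hat\eta$.*

*Proof.* A branch is a surrogate with zero error, which gives (a) and (b). For (c), suppose such a path existed for every smooth $\phi$. The implicit function theorem and compactness of $[0,1]$ would make it unique and make its endpoint continuous in $\phi$. The endpoint would again be a surrogate with zero error. ∎

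Because these statements concern local minimizers, fixing the cluster labels or warm-starting the optimizer does not avoid them.

## 5 The Exact Radius in Large Samples

Theorem 1 considers one stick with the assignments held fixed. When clusters overlap, the assignments reinforce a movement of the sticks, and the radius can be much smaller. We compute it in a regular model.

**Assumption 2.** The components are $\mathcal N(\beta_k,I_d)$, with independent $\mathcal N(0,\tau^2I_d)$ priors on the $\beta_k$. The approximation is mean-field, with categorical factors for the $z_n$ and factors $\mathcal N(\gamma_k,w_kI_d)$ for the $\beta_k$. The data are i.i.d. from such a mixture with exactly $K$ components, positive weights $\pi_k^*$, distinct means, and distinct logit sticks $y_1^*,\dots,y_{K-1}^*$. The values of $\alpha>0$, $\tau$, $d$ and $K$ are fixed.

**Missing information.** Let $\mathcal I$ be the Fisher information for $(y,\beta)$. It is nonsingular because Gaussian densities with distinct means, together with their first derivatives, are linearly independent. Let $\Sigma$ be the $y$-block of $\mathcal I^{-1}$. If the assignments were observed, the information for $y$ would be the diagonal matrix $J$ with
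$$
J_k=\psi''(y_k^*)\sum_{j\ge k}\pi_j^* .
$$
Define
$$
\Lambda=J^{-1/2}\Sigma^{-1}J^{-1/2},\qquad \lambda=\lambda_{\min}(\Lambda).
$$
Since $\Sigma^{-1}\preceq\mathcal I_{yy}\preceq J$, we have $0<\lambda\le1$. The number $1-\lambda$ is the largest fraction of missing information about the sticks. For $c\in\mathbb R^2$, put
$$
P_{\lambda,c}=(1-\lambda)c_1^2H_2+\sqrt2\,c_1c_2H_3+\tfrac12c_2^2H_4,
\qquad
\rho(\lambda)=\inf_{c\ne0}\frac{\lambda c_1^2+c_2^2}{\mathbb E|P_{\lambda,c}(Z)|}. \tag{3}
$$
A ratio with zero denominator is read as $+\infty$.

Appendix B.2 defines a neighborhood $C_N$ in which the variational means are within $O(N^{-1/2})$ of a consistent root of the likelihood equations and the variances have order $1/N$. Working in $C_N$ fixes the labels.

**Theorem 2.** *Under Assumptions 1 and 2, almost surely, $\mathrm{KL}(\cdot,0)$ has a unique local minimizer $\hat\eta_N$ in $C_N$ for all large $N$, and*
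$$
R(\hat\eta_N)\longrightarrow\rho(\lambda).
$$
*For each $\delta<\rho(\lambda)$ and all large $N$, the branch on $\mathcal B(\delta)$ is continuously Fréchet differentiable.*

*Proof.* See Appendix B.3. ∎

Both ends of the function $\rho$ have closed forms.

**Corollary 2.** *For $0<\lambda\le1$,*
$$
\frac{\lambda}{\delta_*^{-1}+(1-\lambda)\kappa}\le\rho(\lambda)\le\min\Big\{\delta_*,\ \frac{\lambda}{(1-\lambda)\kappa}\Big\}.
$$
*In particular, $\rho(\lambda)\to\rho(1)=\delta_*$ as $\lambda\to1$. For all sufficiently small $\lambda$, we have $\rho(\lambda)=\lambda/((1-\lambda)\kappa)$.*

*Proof.* See Appendix B.4. The lower bound rests on the sharp Hermite inequality of Appendix A. ∎

**Example 1.** Take $K=2$ with fixed weights. As the means separate, the scores converge in $L_2$ to the complete-data scores, so $\lambda\to1$. By the law of large numbers, $a_1$ and $b_1$ grow linearly in $N$, uniformly on $C_N$. Thus, for any $m$ and any $\delta<\delta_*$, some data set has a branch on $\mathcal B(\delta)$ with $\min(a_1,b_1)\ge m$. The constant $\delta_*$ in Theorem 1 therefore cannot be lowered.

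As the means merge, the score for $y$ tends to zero in $L_2$. Then $\lambda\le\mathcal I_{yy}/J_1\to0$, and the limiting radius vanishes.

**Estimating the radius.** Let $\hat H$ be the VB Hessian at $\hat\eta_N$, and let $V=\operatorname{diag}(v_k)$. Lemma 3 below implies
$$
V^{1/2}\big[(\hat H^{-1})_{\mu\mu}\big]^{-1}V^{1/2}\longrightarrow\Lambda .
$$
So $\lambda$ is the limit of the smallest ratio of VB variance to linear-response variance, and $K-1$ Hessian solves suffice to estimate the radius. A limiting ratio of $0.1$, for instance, gives a limiting radius below $0.115$.

## 6 Worst-Case Error Beyond the Radius

A discontinuity could be too small to matter. We now show that, under heavy overlap, the unavoidable error is as large as the entire effect being predicted.

Take $K=2$, and let $\hat y$ be the likelihood estimate of $y_1^*$. The quantity of interest is the fitted logit weight in standard-error units,
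$$
g(\eta)=\sqrt{N/\Sigma}\,(\mu_1-\hat y).
$$
For a map $\tilde g:\mathcal B(\delta)\to\mathbb R$, let $\mathrm{Err}_N(\tilde g)$ be the supremum of $|\tilde g(\phi)-g(\eta)|$ over all $\phi\in\mathcal B(\delta)$ and all minimizers $\eta$ of $\mathrm{KL}(\cdot,\phi)$ over $C_N$.

**Theorem 3.** *For $0<\delta\le1$ and $\epsilon>0$, there is a $\lambda_0>0$ with the following property. Under Assumptions 1 and 2 with $K=2$ and $\lambda\le\lambda_0$, almost surely, for all large $N$:*

*(a) the constant prediction $\tilde g\equiv g(\hat\eta_N)$ has $\mathrm{Err}_N\le2\sqrt\delta+\epsilon$;*

*(b) every continuous $\tilde g$ has $\mathrm{Err}_N\ge2\sqrt\delta-\epsilon$;*

*(c) the linear approximation at $\hat\eta_N$ has $\mathrm{Err}_N\ge\delta\sqrt{2/(\pi\lambda)}-2\sqrt\delta-\epsilon$.*

*Proof.* See Appendix B.5. ∎

Letting $N\to\infty$ and then $\lambda\to0$, the minimax error among continuous approximations tends to $2\sqrt\delta$ standard errors. Ignoring the perturbation attains this value, while the error of the linear approximation diverges.

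## 7 Conclusion

For logit-normal stick factors with exact expectations and $\alpha\ge1$, GLJB's differentiability theorem extends to the unit ball for no data set. With large clusters the best possible radius is $\delta_*$. In the regular Gaussian model of Section 5, the limiting radius is determined by a variance ratio available from the sensitivity calculation itself. Reporting this ratio alongside an influence function would indicate the largest ball on which the fit can vary continuously.

Our destabilizing perturbations are smooth, but they vary on the scale of the posterior uncertainty and are not controlled by any fixed derivative bound. Smaller classes of priors may therefore allow larger radii. We have not found a bound for all data when $\alpha<1$, nor the exact limiting radius when the truncation leaves components empty.

## References

- Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *JRSS B* 39, 1–38.
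- DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica* 63, 469–478.
- Efron, B. (1975). Defining the curvature of a statistical problem. *Annals of Statistics* 3, 1189–1242.
- Ghorbani, B., Javadi, H. and Montanari, A. (2019). An instability in variational inference for topic models. arXiv:1802.00568.
- Giordano, R., Broderick, T. and Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. *JMLR* 19(51).
- Giordano, R., Liu, R., Jordan, M. I. and Broderick, T. (2023). Evaluating sensitivity to the stick-breaking prior in Bayesian nonparametrics. *Bayesian Analysis* 18(1). arXiv:1810.06587.
- Gustafson, P. (1996). Local sensitivity of posterior expectations. *Annals of Statistics* 24, 174–195.
- Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.
- *Optimal Gaussian approximations can jump in Rényi variational inference.* arXiv:2612.45843.
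- Sheng, S., Wu, B., González-Sanz, A. and Nutz, M. (2025). Stability of mean-field variational inference. arXiv:2506.07856.
- Wang, B. and Titterington, D. M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. *AISTATS*.
- Xu, Z. and Campbell, T. (2022). The computational asymptotics of Gaussian variational inference and the Laplace approximation. arXiv:2104.05886.

## Appendix A: Gaussian Smoothing and a Hermite Inequality

Differentiating the normal density gives, for bounded $\phi$ and $Y\sim\mathcal N(\mu,v)$,
$$
\partial_\mu^i\partial_v^j\,\mathbb E\phi(Y)=2^{-j}\sigma^{-i-2j}e_{i+2j}. \tag{4}
$$
The density is a smooth $L_1$-valued function of $(\mu,v)$, so $\mathbb E\phi(Y)$ is jointly smooth in $(\mu,v)$ and $\phi\in L_\infty$.

The zeros of $H_4$ are $\pm r_1,\pm r_2$, where $r_1^2=3-\sqrt6$ and $r_2^2=3+\sqrt6$. Put
$$
U_i=|H_3(r_i)|\,\mathcal N(r_i)=\sqrt6\,r_i\,\mathcal N(r_i),\qquad U_1=0.5505\ldots,\quad U_2=0.1495\ldots .
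$$
Integrating $(H_{j-1}\mathcal N)'=-H_j\mathcal N$ between zeros gives $\kappa=4\mathcal N(1)$ and
$$
\mathbb E|H_4|=4(U_1+U_2)\approx2.8006,\qquad
\mathbb E[H_2\operatorname{sign}H_4]=-\frac{4(U_1-U_2)}{\sqrt6}\approx-0.6549 .
$$

**Lemma 2.** *For every real $\varepsilon$, $\ \mathbb E|H_4+\varepsilon H_3|\le(1+\varepsilon^2/8)\,\mathbb E|H_4|$.*

*Proof.* Let $f(\varepsilon)$ denote the left side. It is even, so take $\varepsilon>0$. The ratio
$$
\frac{H_4}{H_3}=z-\frac1z-\frac1{z-\sqrt3}-\frac1{z+\sqrt3}
$$
increases from $-\infty$ to $\infty$ on each of the four intervals cut out by its poles. Hence $H_4+\varepsilon H_3$ has roots
$$
z_1<-\sqrt3<z_2<0<z_3<\sqrt3<z_4,
$$
each to the left of the corresponding root of $H_4$. The inner roots have moved a total distance $A=-(z_2+z_3)>0$, and the outer roots a total distance $A'=-(z_1+z_4)>0$. With $B=z_2z_3>-3$ and $B'=z_1z_4$,
$$
z^4+\varepsilon z^3-6z^2-3\varepsilon z+3=(z^2+Az+B)(z^2+A'z+B').
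$$
Comparing coefficients gives
$$
A+A'=\varepsilon,\qquad B+B'+AA'=-6,\qquad AB'+A'B=-3(A+A').
$$
Eliminating $B'$ yields $(A'-A)(B+3)=A^2A'$. Therefore $A\le\varepsilon/2$.

The signs of $H_4+\varepsilon H_3$ and $H_4$ differ exactly on the set $S$ swept out by the roots, where the former has the sign of $H_3$. Since $\mathbb E[H_3\operatorname{sign}H_4]=0$,
$$
f'(\varepsilon)=2\int_S|H_3|\,\mathcal N .
$$
The critical points of $H_3\mathcal N$ are the zeros of $H_4$. Thus $|H_3|\mathcal N\le U_1$ on $(-\sqrt3,\sqrt3)$, and $|H_3|\mathcal N\le U_2$ elsewhere. As $U_1>U_2$ and $A\le\varepsilon/2$,
$$
f'(\varepsilon)\le2(U_1A+U_2A')\le(U_1+U_2)\varepsilon=f(0)\,\varepsilon/4 .
$$
Integration completes the proof. ∎

## Appendix B: Detailed Proofs

### B.1 Proof of Lemma 1

Write $n=a+b$, $p=\mathbb E\psi'(Y)$ and $\chi=\mathbb E\psi''(Y)$. A local minimizer of the full objective is a local minimizer of (1). By (4), the conditions $\partial_\mu G=\partial_vG=0$ and $\partial_v^2G\ge0$ read
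$$
np-a=e_1/\sigma,\qquad nv\chi=t,\qquad e_4\le2+nv^2\,\mathbb E\psi''''(Y). \tag{5}
$$
In particular, $t>0$. We have $\psi''=\psi'(1-\psi')\le\frac14$ and $\psi''''=\psi''-6(\psi'')^2$. Jensen's inequality then gives
$$
nv^2\,\mathbb E\psi''''(Y)\le vt-6t^2/n. \tag{6}
$$

Let $M=\min\{np,n(1-p)\}$. Since $\chi\le p(1-p)$, we have $1/v=n\chi/t\le M/t$. Also $|np-a|=|n(1-p)-b|=|e_1|/\sigma$, so
$$
m\le M+|e_1|\sqrt{M/t}.
$$
The right side increases in $M$, and therefore $M\ge m'\ge t$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\psi'(Y)\le v\,\mathbb E[\psi''(Y)^2]\le v\chi/4$. Hence
$$
p(1-p)=\chi+\operatorname{Var}\psi'(Y)\le\chi(1+v/4).
$$
Multiplying by $nv$ yields $v\{np(1-p)-t/4\}\le t$. Put $x=M/n\in(0,\frac12]$ and $r=t/(4M)\le\frac14$. Then $np(1-p)=M(1-x)$, and the right side of (6) is at most
$$
\frac{t^2}{M}\left[\frac1{1-x-r}-6x\right].
$$
The bracket is convex on $[0,\frac12]$. Its endpoint values are $1/(1-r)$ and $2/(1-2r)-3\le1$. The expression is therefore at most $t^2/(M-t/4)\le t^2/(m'-t/4)$, which proves (2).

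For compactness, note that $2\le n\le N+1+\alpha$ and $1-\kappa\le t\le1+\kappa$. Since $\chi\le\frac14$, the identity $nv\chi=t$ bounds $v$ away from zero.

Suppose $\sigma\to\infty$ along a sequence of minimizers. By (5), $np-a\to0$, so $p$ and $1-p$ are eventually bounded away from zero. Pass to a subsequence with $\mu/\sigma\to z\in[-\infty,\infty]$. Then $p\to\Pr(Z<z)$, so $z$ is finite. Because $\int\psi''=1$, we obtain $\sigma\chi\to\mathcal N(z)>0$. This forces $t=n\sigma^2\chi\to\infty$, a contradiction.

Thus $v$ is bounded. Finally, $|\mu|\to\infty$ would give $\chi\to0$ and hence $t\to0$, which is also impossible. ∎

### B.2 The objective in local coordinates

For fixed global parameters, the objective is strictly convex in the assignment probabilities. Its minimizer is interior, smooth in the global parameters, and independent of $\phi$. We may therefore optimize out the assignments without changing the local minimizers or branches.

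Let $\theta=(\mu,\gamma)$ and $\omega=(v,w)$. Up to a term independent of $\eta$, the resulting objective is
$$
-\sum_n\ell(x_n;\theta,\omega)-\frac12\sum_{k<K}\log v_k-\frac d2\sum_{k\le K}\log w_k+S(\theta,\omega)-\sum_{k<K}\mathbb E\phi(\mu_k+\sigma_kZ).
$$
Here $S$ is the expected negative log of the unperturbed priors, and
$$
\ell(x;\theta,\omega)=\log\sum_k\exp\Big\{\mathbb E_{\mathcal Q}\log\pi_k-\tfrac12\|x-\gamma_k\|^2-\tfrac d2w_k\Big\}.
$$
All derivatives of $\psi$ are bounded, so $S$ and $\ell$ are smooth up to $\omega=0$. Near the true parameter and $\omega=0$, the derivatives of $\ell$ of orders one to three are bounded by a multiple of $(1+\|x\|)^3$. At $\omega=0$, $\ell$ is the log likelihood up to a constant.

The strong law and nonsingularity of $\mathcal I$ thus give, almost surely, a consistent sequence of roots $\hat\theta=(\hat y,\hat\beta)$ of the likelihood equations. Define
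$$
u_k=\sqrt{NJ_k}\,(\mu_k-\hat y_k),\qquad s_k=NJ_kv_k,\qquad \phi_k(x)=\phi\big(\hat y_k+x/\sqrt{NJ_k}\big).
$$

**Lemma 3.** *There are coordinates $\xi$ for the remaining global parameters in which the objective is a constant plus $F+r_N$, where*
$$
F=\tfrac12u^\top\Lambda u+\sum_{k<K}\Big\{\tfrac12(s_k-1-\log s_k)-\mathbb E\phi_k(u_k+\sqrt{s_k}Z)\Big\}+F_0(\xi).
$$
*The function $F_0$ has positive definite Hessian and attains its minimum, zero, at a point $\xi_0$. The remainder $r_N$ does not depend on $\phi$, and almost surely tends to zero in $C^2$ on compact sets.*

*Proof.* Write $\theta=\hat\theta+\theta'/\sqrt N$ and $\omega=\omega'/N$. At $\omega=0$,
$$
\partial_{v_k}\mathbb E_{\mathcal Q}\log\pi_j=-\tfrac12\psi''(\mu_k)\mathbf 1\{j\ge k\}.
$$
At the true parameter, the expected assignment probabilities are $\pi^*_j$. Hence $-\mathbb E\,\partial_{v_k}\ell=J_k/2$ and $-\mathbb E\,\partial_{w_k}\ell=d\pi_k^*/2$. By the derivative bounds and the strong law, $-\sum_n\ell$, less its value at $(\hat\theta,0)$, converges in $C^2$ on compact sets to
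$$
\tfrac12\theta'^\top\mathcal I\theta'+\tfrac12\sum_kJ_kv_k'+\tfrac d2\sum_k\pi_k^*w_k' .
$$
The variation of $S$ tends to zero in the same sense. Set $\xi=(\xi_1,w')$ with $\xi_1=\gamma'+\mathcal I_{\beta\beta}^{-1}\mathcal I_{\beta y}\mu'$. Completing the square gives the claim, with
$$
F_0=\tfrac12\xi_1^\top\mathcal I_{\beta\beta}\xi_1+\tfrac d2\sum_k\big(\pi_k^*w_k'-1-\log(\pi_k^*w_k')\big).\qquad ∎
$$

Let $C_N$ be the set where $|u_k|\le5\sqrt K/\lambda$, $\ 0.01\le s_k\le3$, and $\xi$ lies in a fixed compact box in the domain of $F_0$ with $\xi_0$ in its interior. In local coordinates this is a fixed box. Below, all $o(1)$ terms are uniform over $C_N$ and $\|\phi\|_\infty\le1$.

### B.3 Proof of Theorem 2

**Critical points.** Taking $c_1=0$ in (3) shows that $\rho(\lambda)\le\delta_*<1$, so it suffices to consider $\delta\le1$. Let $e_{jk}$ be the coefficient $e_j$ of stick $k$. By (4), a critical point in $C_N$ satisfies
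$$
s_k=1+e_{2k}+o(1),\qquad(\Lambda u)_k=e_{1k}/\sqrt{s_k}+o(1),\qquad\xi=\xi_0+o(1). \tag{7}
$$
We have $|e_{2k}|\le\kappa$ and $|e_{1k}|\le\sqrt{2/\pi}$. For large $N$ it follows that $0.03\le s_k\le1.97$ and $\|u\|\le4.7\sqrt K/\lambda$. No critical point therefore lies on the boundary of $C_N$.

Consider a direction $\dot u_k=\sqrt{s_k}\,c_{1k}$, $\dot s_k=\sqrt2\,s_kc_{2k}$. By (4), the Hessian form of $F$ in this direction is
$$
\dot u^\top\Lambda\dot u+\sum_k\Big\{c_{2k}^2-e_{2k}c_{1k}^2-\sqrt2\,e_{3k}c_{1k}c_{2k}-\tfrac12e_{4k}c_{2k}^2\Big\}. \tag{8}
$$
The $\xi$-block is separate and positive definite.

**Existence below $\rho(\lambda)$.** Let $\delta<\rho(\lambda)$, and write $c_k=(c_{1k},c_{2k})$. By $\Lambda\succeq\lambda I$ and (7), at any critical point the form (8) is at least
$$
\sum_k\Big\{\lambda c_{1k}^2+c_{2k}^2-\mathbb E\big[\phi_k(u_k+\sqrt{s_k}Z)P_{\lambda,c_k}(Z)\big]-o(1)\|c_k\|^2\Big\}.
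$$
By (3), this is at least
$$
\big(1-\delta/\rho(\lambda)-o(1)\big)\sum_k(\lambda c_{1k}^2+c_{2k}^2).
$$
Thus, for large $N$ and every $\phi\in\mathcal B(\delta)$, all critical points of $F+r_N$ in $C_N$ are interior and have positive definite Hessian.

Their number is finite. It is also locally constant in $\phi$: each continues uniquely by the implicit function theorem, and away from them the gradient is bounded below by compactness. At $\phi=0$ the objective is strictly convex on the box and has an interior minimum, so the number is one. Since the ball is connected, the number is one throughout. The implicit function theorem makes this critical point a continuously Fréchet differentiable branch.

**Nonexistence above $\rho(\lambda)$.** Let $\rho(\lambda)<\delta\le1$. By (3), approximating a multiple of $\operatorname{sign}P_{\lambda,c}$ gives a vector $c$ and a smooth, compactly supported $h$ with $\|h\|_\infty<\delta$ and
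$$
\mathbb E[h(Z)P_{\lambda,c}(Z)]>\lambda c_1^2+c_2^2. \tag{9}
$$
Suppose a branch through $\hat\eta_N$ exists on $\mathcal B(\delta)$. It cannot cross the boundary of $C_N$, so it stays inside. For $(u,s)$ in the corresponding box, define
$$
\phi_{u,s}(y)=\sum_{k<K}h\big((y-\mu_k)/\sigma_k\big).
$$
The $y_k^*$ are distinct, so for large $N$ the summands have disjoint supports and $\phi_{u,s}\in\mathcal B(\delta)$. Brouwer's theorem gives a pair $(u,s)$ equal to the stick coordinates of the branch at $\phi_{u,s}$.

At this point $e_{jk}=\mathbb E[hH_j]+o(1)$ for every $k$, because the other summands lie order $\sqrt N$ standard deviations away. By (7), all $s_k$ equal $1+\mathbb E[hH_2]+o(1)$. Let $\zeta$ be a unit eigenvector of $\Lambda$ for $\lambda$, and take $c_k=\zeta_kc$. Then (8) equals
$$
\lambda c_1^2+c_2^2-\mathbb E[hP_{\lambda,c}]+o(1).
$$
By (9), the Hessian of $F+r_N$ has a negative direction for large $N$. This contradicts local minimality. ∎

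### B.4 Proof of Corollary 2

The upper bounds follow by taking $c_1=0$ and $c_2=0$ in (3). Lemma 2 with $\varepsilon=2\sqrt2\,c_1/c_2$ gives
$$
\mathbb E\big|\sqrt2\,c_1c_2H_3+\tfrac12c_2^2H_4\big|\le(c_1^2+c_2^2)/\delta_*,
$$
and this is trivial when $c_2=0$. The triangle inequality now yields
$$
\mathbb E|P_{\lambda,c}|\le\big((1-\lambda)\kappa+\delta_*^{-1}\big)\frac{\lambda c_1^2+c_2^2}{\lambda},
$$
which is the lower bound.

For the last claim, symmetry gives
$$
\mathbb E|H_2+\varepsilon H_3|=\kappa+\mathbb E(|\varepsilon H_3|-|H_2|)_+\le\kappa+C\varepsilon^2
$$
for an absolute constant $C$. Indeed, for small $\varepsilon$ the positive part vanishes unless $Z$ is within $O(|\varepsilon|)$ of $\pm1$ or $|Z|$ exceeds a multiple of $1/|\varepsilon|$. For other $\varepsilon$ the triangle inequality suffices.

With $\lambda\le\frac12$ and $c_1=1$, it follows that
$$
\mathbb E|P_{\lambda,c}|\le(1-\lambda)\kappa+(4C+\delta_*^{-1})c_2^2 .
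$$
This is at most $(1-\lambda)\kappa(\lambda+c_2^2)/\lambda$ once $\lambda(4C+\delta_*^{-1})\le(1-\lambda)\kappa$. Homogeneity and continuity cover all $c$. ∎

### B.5 Proof of Theorem 3

Here $g=\sqrt\lambda\,u$, so the first term of $F$ is $g^2/2$.

**(a)** Comparing a minimizer with the point $(u,s,\xi)=(0,1,\xi_0)$ gives $g^2/2\le2\delta+o(1)$. Thus
$$
|g|\le2\sqrt\delta+o(1). \tag{10}
$$
By (7), $g(\hat\eta_N)\to0$, which proves (a).

**(b)** Choose $\max(0,2\sqrt\delta-\epsilon)<l<l'<2\sqrt\delta$, and then $\delta'<\delta$ with $l'^2/2<2\delta'$. Let $h$ be an $L$-Lipschitz function with $|h|\le\delta'$ that equals $-\delta'$ on $[-l,l]$ and $\delta'$ outside $(-l',l')$. For $x\in\mathbb R$, put
$$
\phi^x(y)=h\big(\sqrt{N/\Sigma}\,(y-\hat y)-x\big).
$$
On $C_N$, the variational expectation of $\phi^x$ is $\mathbb Eh(g-x+\sqrt{\lambda s}\,Z)$. This is within $L\sqrt{3\lambda}$ of $h(g-x)$.

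Any point with $|g-x|\le l$ therefore has $F\ge\delta'-L\sqrt{3\lambda}$. On the other hand, there is always a $g'$ with $|g'|\le l'$ and $|g'-x|\ge l'$. The point with this value of $g$ and with $(s,\xi)=(1,\xi_0)$ lies in $C_N$, and it has
$$
F\le l'^2/2-\delta'+L\sqrt{3\lambda}.
$$
Choose $\lambda_0$ so that $2L\sqrt{3\lambda_0}<2\delta'-l'^2/2$. Then, for large $N$ and every $x$, all minimizers under $\phi^x$ satisfy $|g-x|>l$.

The map $x\mapsto\tilde g(\phi^x)$, projected onto $[-5\sqrt\delta,5\sqrt\delta]$, is continuous and has a fixed point $x$. If $\tilde g(\phi^x)=x$, the error exceeds $l$. Otherwise $|\tilde g(\phi^x)|>5\sqrt\delta$, and the error exceeds $l$ by (10).

**(c)** At $\hat\eta_N$ we have $s\to1$, and the Hessian tends to the block diagonal matrix with blocks $\lambda$, $\frac12$ and $\nabla^2F_0(\xi_0)$. Implicit differentiation and (4) show that the linear prediction of $g$ is $e_1/\sqrt\lambda+o(1)$, with $e_1$ evaluated at $\hat\eta_N$. The supremum of $e_1$ over $\mathcal B(\delta)$ is $\delta\sqrt{2/\pi}$. Combining this with (10) proves (c). ∎
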